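# The Equilibrium Set of Menu Auctions under Adverse Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pure-strategy equilibrium outcomes of a class of menu auctions in which $n$ principals bid for the scalar action of an agent who privately knows its marginal value. The type has a positive Lipschitz density, and its distribution and survival functions are log-concave. Individual payoffs are arbitrary continuous functions of the action, and payment schedules may jump. If every action is uniquely efficient for some type, equilibrium outcomes correspond one-to-one to the closed sets of actions that pass an explicit test. The set of actions used determines the allocation and each principal's payments, through the fixed point of a contraction. In particular, exactly one equilibrium uses every action. If total surplus is only strictly concave, a complete characterization holds with $2n$ additional parameters.

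KEYWORDS. Common agency, menu auctions, type-dependent participation constraints, ironing, uniqueness of equilibrium.

## 1. INTRODUCTION

The standard model of competition for influence is the menu auction of Bernheim and Whinston (1986), in which several principals promise payments contingent on a common agent's action. Under complete information its equilibria are well understood, and it supports a large literature on lobbying (Grossman and Helpman, 1994). When the agent is privately informed, each principal faces a screening problem in which her rivals' offers determine both her surplus and the agent's type-dependent outside option. These offers may jump. This is one reason why Martimort and Stole (2022) extend the optimality conditions of Jullien (2000) to discontinuous objectives. Behind their single-principal theorem lies a question about the game: what are its equilibria when smoothness is not assumed?

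Martimort, Semenov and Stole (2018) answer this question for regular *intrinsic* games, where the agent must accept all offers or none. In a menu auction he may refuse any subset of them. For that game, Martimort and Stole (2011, 2025) derive necessary conditions, with linear payoffs for the principals as the leading case. They prove sufficiency for a "maximal" allocation and show that discontinuous equilibria also exist. Feng (2026) decomposes common agency games into screening problems, but the fixed-point problem remains, and equilibria sustained by unused offers are not covered. To our knowledge, the equilibrium set of the menu auction has not been determined. Nor is it known, for nonlinear payoffs, whether two different equilibria can use the same actions.

There are two obstacles. Each principal's participation constraint binds on an unknown set, which depends on the corresponding sets of all her rivals. In addition, offers that are never taken can sustain an equilibrium, as they do under complete information.

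We overcome both for a scalar action, a type that enters linearly, and two-sided monotone hazard rates. First, when every action is uniquely efficient for some type, we show that unused offers play no role and that the $n$ screening problems combine into one contraction. The only source of multiplicity is then coordination on the set of actions used, and we identify the sets that can occur (Theorem 1). Second, when total surplus is only strictly concave, we characterize all equilibrium outcomes by adding two parameters per principal (Theorem 2). For non-concave total surplus we show which payments determine an equilibrium, but do not give a comparable list. Mixed strategies are not considered.

Several ingredients are borrowed. Working with cutoff types follows Goldman, Leland and Sibley (1984) and Nöldeke and Samuelson (2007); see also Augias (2026). Our multipliers are the counterparts, on actions, of those of Jullien (2000), and we compute them by a variant of Myerson's (1981) ironing. Klemperer and Meyer (1989) showed that rich uncertainty can discipline schedules. The contraction estimate uses the $L^1$ sign argument of Brezis and Strauss (1973). Related uniqueness results for splittable congestion games are due to Orda, Rom and Shimkin (1993) and Harks (2026).

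Section 2 states the theorems. Section 3 applies them to lobbying and to split awards. Proofs are in the Appendices.

## 2. THE THEOREM

The agent chooses an action $q$ from a compact set $Q\subset\mathbb R$ with at least two points. His type $\theta\in\Theta=[a,b]$ is private and has distribution $F$, with a positive Lipschitz density $f$. The principals $i\in N=\{1,\dots,n\}$ simultaneously offer upper semi-continuous schedules $t_i:Q\to[0,\infty)$. Nonnegativity expresses the agent's right to refuse any offer. With $T=\sum_i t_i$, the agent and principal $i$ receive
$$S_0(q)+\theta q+T(q)\qquad\text{and}\qquad S_i(q)-t_i(q).$$
The functions $S_0,\dots,S_n$ are continuous, and $S$ denotes their sum. An *equilibrium* is a pure-strategy Nash equilibrium among the principals, given that the agent optimizes. Define
$$m(\gamma,\theta)=\frac{\gamma-F(\theta)}{f(\theta)},\qquad \gamma\in[0,1],$$
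and let $L$ be a common Lipschitz constant of the functions $m(\gamma,\cdot)$. For uniform types we may take $L=1$.

**Assumption 1.** $F$ and $1-F$ are log-concave. Equivalently, $m(\gamma,\cdot)$ is nonincreasing for every $\gamma\in[0,1]$.

**Assumption 2 (richness).** Each action is the unique maximizer of $S(q)+\theta q$ over $Q$ for some $\theta\in\Theta$.

Richness restricts only the sum $S$. It holds, for instance, if $Q$ is an interval, $S$ is strictly concave and differentiable, and $-S'$ takes values in $\Theta$. It implies that $S$ is *strictly concave*, meaning that for any three actions the middle value lies strictly above the chord.

Given the offers, write
$$W=S_0+T,\qquad O_i=W-t_i,\qquad V_i=O_i+S_i.$$
Thus $O_i$ is the agent's menu without principal $i$, and $V_i$ is their bilateral surplus, both net of $\theta q$. The *envelope* of $W$ is the concave function
$$w(x)=\min_{\theta\in\Theta}\{U(\theta)-\theta x\},\quad x\in\mathbb R,\qquad\text{where } U(\theta)=\max_{q\in Q}\{W(q)+\theta q\}.$$
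The *cutoff* is $c(x)=-w'(x+)$. Types below $c(x)$ choose at most $x$, and types above it choose more. All but countably many types have a unique optimal action, so tie-breaking is immaterial and the action has distribution function $F\circ c$. The support $D$ of this distribution is the *range*. An *outcome* consists of the allocation, up to null sets, and the restrictions of $t_1,\dots,t_n$ to $D$.

For a nonempty closed set $D\subseteq Q$, let $d_0=\min D$ and $d_1=\max D$. The *gaps* are the components of $\mathbb R\setminus D$, including the two unbounded ones. For a function $h$ defined on $D$, let $h^D$ be the function on $\mathbb R$ that equals $h$ on $D$, interpolates linearly on bounded gaps, and continues with slope $-a$ to the left of $d_0$ and slope $-b$ to the right of $d_1$. If $D$ is the range, then $w=W^D$. We write $\sigma=-(S^D)'$, using right derivatives.

**Heuristic Approach.** Let $P_i=S_i-t_i$ be principal $i$'s net payoff. Let the probability measure $\mu_i$, with distribution function $\gamma_i$, be the multiplier on the constraint $t_i\ge0$. Suppose that she slightly raises her margin $P_i'(x)$ on the $x$-th unit. She gains on the mass $1-F(c)$ of types who take that unit, loses $f(c)P_i'$ on those who drop it, and tightens her constraints above $x$ at cost $1-\gamma_i$. Optimality suggests
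$$P_i'=m(\gamma_i,c).\tag{2.1}$$
Payoffs add up to $S$ on the range, so
$$c-\sum_i m(\gamma_i,c)=\sigma.\tag{2.2}$$
This argument assumes that the multipliers exist and live on the range. It also does not say how many solutions the system has. The theorem settles these points.

**Main Result.** We first solve (2.1) for a given cutoff. Fix $D$, a measurable $c:[d_0,d_1]\to\Theta$, and a bounded lower semi-continuous *ceiling* $B:D\to\mathbb R$. For $p\in(0,1)$, let $x(p)$ be the smallest minimizer over $D$ of
$$B(x)-\int_{d_0}^x m(p,c(s))\,ds.$$
Let $\mu$ be the law of $x(p)$ when $p$ is uniform, and let $\gamma$ be its distribution function. Let $P$ be the primitive of $m(\gamma,c)$ with $\min_D(B-P)=0$. By Lemma A.1, this *ironed pair* is the only pair of a probability measure and a Lipschitz function such that
$$\mu(D)=1,\qquad P'=m(\gamma,c)\text{ a.e.},\qquad P\le B\text{ on }D,\qquad P=B\text{ on }\operatorname{supp}\mu.\tag{2.3}$$
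Write $M_B[c]=P'$. Given ceilings $B_1,\dots,B_n$, define
$$\Phi_D(c)=\operatorname{proj}_\Theta\left(\frac{\sigma+nLc+\sum_i M_{B_i}[c]}{1+nL}\right).\tag{2.4}$$
Unless stated otherwise, the ceilings are $B_i=S_i$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $D\subseteq Q$ be nonempty and closed.*

*(i) $\Phi_D$ is a contraction of modulus $nL/(1+nL)$ on $L^1([d_0,d_1];\Theta)$. Its fixed point $c$ and the associated payments $t_i=S_i-P_i$ on $D$ define an outcome with range $D$, called the candidate for $D$.*

*(ii) Every equilibrium with range $D$ has this outcome.*

*(iii) An equilibrium with range $D$ exists if and only if $D$ is stable, meaning that its candidate satisfies*
$$S_0\le W^D\qquad\text{and}\qquad S_0+S_i\le V_i^D\quad(i\in N)\qquad\text{on }Q\setminus D.\tag{2.5}$$
*In that case the candidate payments, extended by zero outside $D$, form an equilibrium.*

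*Equilibrium outcomes therefore correspond one-to-one to stable sets. In particular, there is exactly one equilibrium with range $Q$.*

Condition (2.5) says that the agent does not want an unused action when it is unpaid, and that no principal wants to finance one alone. The theorem requires no guess about where participation constraints bind. Iterating (2.4) from any starting point produces the equilibrium cutoff at a geometric rate.

The next result locates the smooth equilibria within this set.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $Q$ is an interval.*

*(a) If, in an equilibrium, $W$ is differentiable on the interior of $Q$ and the range contains an interior action, then it is the full-range equilibrium.*

*(b) If two principals make positive payments at an interior action $q^*$ in the full-range equilibrium, there is $\delta>0$ such that every closed $D\subseteq Q$ containing $Q\setminus(q^*-\delta,q^*+\delta)$ is stable. There is then a continuum of discontinuous equilibria.*

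**Beyond Richness.** Without Assumption 2, unused offers can matter, but only in certain gaps. Let $E(D)$ be the closure of the set of endpoints of those gaps that contain an action $\ell\in Q$ with $S(\ell)\le S^D(\ell)$. If $S$ is strictly concave, then $E(D)\subseteq\{d_0,d_1\}$.

For strictly concave $S$ and $d_0<d_1$, choose $2n$ nonnegative *floors*, one for each principal at each of $d_0$ and $d_1$. Lower the ceiling $S_i$ by these amounts at those two points. The map (2.4) is still a contraction. Its fixed point gives a candidate with multipliers $\mu_i$ and payments $t_i=S_i-P_i$ on $D$.

Put $\alpha_i=\mu_i(\{d_0\})$. The lower end is *anchored* if there are actions $\ell_1,\dots,\ell_n\le d_0$, and nonnegative payments below $d_0$ that vanish except at these actions, such that for every $i$ and every action $q<d_0$,
$$\begin{gathered}W(q)\le W^D(q),\qquad \alpha_i\,[W^D(\ell_i)-O_i(\ell_i)]=0,\\ V_i(q)\le V_i^D(q)-\frac{\alpha_i}{f(a)}\min\{|q-d_0|,|\ell_i-d_0|\}.\end{gathered}\tag{2.6}$$
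Anchoring of the upper end is defined symmetrically, with $d_1$, $f(b)$ and the weights $\mu_i(\{d_1\})$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Two equilibria with the same range $D$ and the same payments on $E(D)$ have the same outcome.*

*(ii) Let $S$ be strictly concave. If $d_0<d_1$, the equilibrium outcomes with range $D$ are exactly the candidates, over all choices of floors, for which $a<c<b$ a.e. on $(d_0,d_1)$, (2.5) holds in the bounded gaps, and both ends are anchored. If $D=\{d\}$, they are the payments $t_i(d)\ge0$ for which the two ends are anchored with weights $\alpha_i$ and $1-\alpha_i$, for some $\alpha_i\in[0,1]$.*

Neither assumption can be removed from Theorem 1.

**Proposition 2.** *(a) Suppose $\theta-m(\gamma,\theta)$ is strictly increasing in $\theta$ for every $\gamma\in[0,1]$, but Assumption 1 fails. Then, for some $n$, there is a game with $Q=\{0,1\}$ that satisfies Assumption 2 and has two full-range equilibria with different allocations.*

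*(b) There is a game with uniform types, two principals, three actions and strictly concave $S$ that has a continuum of equilibrium allocations with the same range.*

## 3. APPLICATIONS

### 3.1 Lobbying with Linear Stakes

Let $S_i(q)=s_iq$ with $s_i\ne0$, and define
$$\beta_i(\theta)=\begin{cases}\max\{s_i-(1-F(\theta))/f(\theta),\,0\}&\text{if }s_i>0,\\ \min\{s_i+F(\theta)/f(\theta),\,0\}&\text{if }s_i<0.\end{cases}$$
The virtual-surplus condition of Martimort and Stole (2011, 2025) reads, in our notation,
$$q(\theta)\in\arg\max_{q\in D}\Big\{S_0(q)+\Big(\theta+\sum_i\beta_i(\theta)\Big)q\Big\}.\tag{3.1}$$
We can now say which sets $D$ occur, and when only one does.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and stakes are linear.*

*(a) The equilibrium allocations are exactly the solutions of (3.1) for those nonempty closed $D$ whose payments*
$$t_i(q)=\int_{d_0}^q\beta_i(c(x))\,dx\quad(s_i>0),\qquad t_i(q)=-\int_q^{d_1}\beta_i(c(x))\,dx\quad(s_i<0)\tag{3.2}$$
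*satisfy (2.5), where $c+\sum_i\beta_i(c)=-(S_0^D)'$. In bounded gaps, (2.5) reduces to $S_0-S_0^D\le\min_i(T-t_i)^D$.*

*(b) Let $Q$ be an interval and $S_0$ be differentiable. If no action is rewarded by two principals in the full-range equilibrium, that equilibrium is the only one. Otherwise there is a continuum of equilibria.*

For example, let $\theta$ be uniform on $[-1,1]$, $Q=[-1,1]$, $S_0=-q^2/2$, and let two lobbies have stakes $s$ and $-s$, with $s>0$. Then $\beta_1\ne0$ for $\theta>1-s$, and $\beta_2\ne0$ for $\theta<s-1$. The equilibrium is unique, among all upper semi-continuous schedules, if and only if $s\le1$.

### 3.2 Split Awards

Suppose now that the agent chooses an allocation $\xi$ from a compact metric space $X$, and that his information concerns an index $\kappa(\xi)$ such as total output. The map $\kappa:X\to Q$ is continuous and onto. Payoffs are $u_0(\xi)+\theta\kappa(\xi)+T(\xi)$ and $u_i(\xi)-t_i(\xi)$, with $u_0,\dots,u_n$ continuous. Schedules are defined on $X$. A measurable rule for breaking the agent's ties is now part of the equilibrium.

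For $J\subseteq N$, define
$$v_J(q)=\max\Big\{u_0(\xi)+\sum_{j\in J}u_j(\xi):\kappa(\xi)=q\Big\},\qquad B_i=v_N-v_{N\setminus\{i\}}.$$
The principals are *substitutes* if
$$v_N-v_{N\setminus J}\ge\sum_{j\in J}B_j\qquad\text{for all }J\subseteq N.\tag{3.3}$$
This holds when a seller divides his output among buyers with continuous, nondecreasing, concave valuations (Appendix C).

An equilibrium is *conditionally truthful* if the index has range $Q$ and there are continuous functions $\pi_i:Q\to\mathbb R$ with two properties. First, $t_i=\max\{u_i-\pi_i\circ\kappa,0\}$. Second, principal $i$'s net payoff equals $\pi_i(\kappa(\xi))$ at almost every type's choice $\xi$. This is Bernheim and Whinston's truthfulness, imposed at each level of the index.

**Proposition 4.** *Suppose Assumption 1 and (3.3) hold, each $v_J$ is continuous, and $S=v_N$ satisfies Assumption 2. Exactly one profile of schedules is part of a conditionally truthful equilibrium. Its net payoffs are $\pi_i=P_i$, obtained from the fixed point of $\Phi_Q$ with ceilings $B_i$. Almost every type's choice is efficient given its index.*

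Under complete information, substitute principals obtain their marginal contributions in a truthful equilibrium (Laussel and Le Breton, 2001; Ausubel and Milgrom, 2002). Under adverse selection they obtain their ironed marginal contributions.

## APPENDIX A: IRONING AND BEST RESPONSES

**Lemma A.1.** *Under Assumption 1, the ironed pair is the unique solution of (2.3). For all measurable $c,\tilde c:[d_0,d_1]\to\Theta$,*
$$\big\|L(c-\tilde c)+M_B[c]-M_B[\tilde c]\big\|_1\le L\|c-\tilde c\|_1.\tag{A1}$$

*Proof.* The case $d_0=d_1$ is trivial, so assume $d_0<d_1$.

*Existence.* Put $y(x)=\int_{d_0}^x1/f(c)$ and $H(x)=B(x)+\int_{d_0}^xF(c)/f(c)$, so that $x(p)$ minimizes $H-py$ over $D$. The function
$$\varphi(\eta)=\max_{p\in[0,1]}\{p\eta+\min_D(H-py)\}$$
is convex with slopes in $[0,1]$, and $\varphi\circ y\le H$ on $D$. Equality holds at $x(p)$, and $p$ is a subgradient of $\varphi$ at $y(x(p))$. In particular $x(\cdot)$ is nondecreasing.

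If $\varphi$ has derivative $r$ at $y(x)$, then $x(p)<x$ for $p<r$ and $x(p)>x$ for $p>r$, so $\gamma(x)=r$. Hence $\varphi(y(x))-\int_{d_0}^xF(c)/f(c)$ has derivative $m(\gamma,c)$ a.e. It lies below $B$ on $D$, and it equals $B$ on a closed set containing every $x(p)$. It is therefore $P$, and (2.3) holds.

*Comparison.* Let $(\mu,P)$ and $(\tilde\mu,\tilde P)$ be any solutions of (2.3) for $c$ and $\tilde c$. Put $g=\gamma-\tilde\gamma$, which vanishes outside $[d_0,d_1)$. Put $z=P-\tilde P$, extended continuously by constants outside $[d_0,d_1]$. By (2.3), $z\ge0$ on $\operatorname{supp}\mu$ and $z\le0$ on $\operatorname{supp}\tilde\mu$. We claim that
$$\int\operatorname{sign}(g)\,z'\,dx\le0.\tag{A2}$$

Let $(x_1,x_2)$ be a component of $\{z>0\}$. It carries no $\tilde\mu$-mass, so $g$ is nondecreasing on it. If $g$ is negative somewhere on it, then $x_1$ is finite, $z(x_1)=0$, and $\{g<0\}$ is an initial segment ending at some point $u$. This segment contributes $-z(u)\le0$. Likewise $\{g>0\}$, if nonempty, is a final segment starting at some $v$, with $z(x_2)=0$, and it contributes $-z(v)\le0$. Exchanging the two solutions handles $\{z<0\}$. Finally, $z'=0$ a.e. on $\{z=0\}$. This proves (A2).

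Let $\Delta=c-\tilde c$. By Assumption 1, $m(\gamma,c)-m(\gamma,\tilde c)=-\lambda\Delta$ for a measurable $\lambda$ with values in $[0,L]$. Thus $z'=-\lambda\Delta+g/f(\tilde c)$ on $[d_0,d_1]$, and (A2) gives
$$\int |g|/f(\tilde c)\le\int\lambda|\Delta|.\tag{A3}$$
Consequently
$$\int|L\Delta+z'|\le\int(L-\lambda)|\Delta|+\int|g|/f(\tilde c)\le L\int|\Delta|,$$
which is (A1). If $c=\tilde c$, then (A3) gives $\mu=\tilde\mu$. So $z$ is constant, and it vanishes on the common support. ∎

**Envelopes.** Let $\mathcal W$ be the set of concave functions on $\mathbb R$ with slope $-a$ to the left of $\min Q$ and slope $-b$ to the right of $\max Q$. Each $w\in\mathcal W$ has a cutoff $c$, a law $\nu$ with distribution function $F\circ c$, and a range $D=\operatorname{supp}\nu$.

The envelope $w$ of an upper semi-continuous $W$ belongs to $\mathcal W$. It satisfies $W\le w$ on $Q$ and $\max_x\{w(x)+\theta x\}=U(\theta)$. An action that is optimal for $\theta$ therefore satisfies $W=w$ and maximizes $w(x)+\theta x$. This maximizer is unique for all but countably many $\theta$. So the action has law $\nu$, and $W=w$ on $D$ by upper semi-continuity.

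Conversely, suppose $w\in\mathcal W$ has range $D\subseteq Q$, and $W\le w$ on $Q$ with equality on $D$. Then $w$ is the envelope of $W$, because $w(x)+\theta x$ attains its maximum on $D$ for every $\theta\in\Theta$.

We will use integration by parts in the following form. If $h$ is Lipschitz and $\nu_1,\nu_2$ are compactly supported probability measures with distribution functions $G_1,G_2$, then
$$\int h\,d(\nu_1-\nu_2)=\int h'\,(G_2-G_1)\,dx.\tag{A4}$$

**Best responses.** The program of Martimort and Stole (2022) omits monotonicity of the allocation. We need a multiplier rule that retains it against arbitrary rival offers.

Let $V,O:Q\to\mathbb R$ be bounded and upper semi-continuous. Call $w\in\mathcal W$ *feasible* if its range lies in $Q$ and $w\ge O$ on $Q$. Its value is $\Pi(w)=\int(V-w)\,d\nu$. A *certificate* for $w$ is a probability measure $\mu$ on $Q$, with distribution function $\gamma$, together with a Lipschitz $P:\mathbb R\to\mathbb R$, such that
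$$P'=m(\gamma,c)\text{ a.e.},\qquad V\le P+w\text{ on }Q\text{ with equality on }D,\qquad \mu(\{O=w\})=1.\tag{A5}$$

**Lemma A.2.** *Suppose $\theta-m(\gamma,\theta)$ is strictly increasing in $\theta$ for each $\gamma\in[0,1]$, and let $w$ be feasible.*

*(a) If $w$ has a certificate, it maximizes $\Pi$ among feasible functions.*

*(b) Otherwise there is a feasible $\tilde w$ with $\tilde w>O$ and $\Pi(\tilde w)>\Pi(w)$, whose range is the union of $D$ and a finite set.*

*Proof.* (a) Let $\tilde w$ be feasible, with cutoff $\tilde c$ and law $\tilde\nu$. By (A5) and (A4),
$$\begin{aligned}\Pi(\tilde w)&\le\int(P+w-\tilde w)\,d\tilde\nu+\int(\tilde w-w)\,d\mu\\&=\int P\,d\mu+\int\big(m(\gamma,c)-c+\tilde c\big)\big(\gamma-F(\tilde c)\big)\,dx,\end{aligned}$$
with equality when $\tilde w=w$. The derivative of the last integrand with respect to $\tilde c$ is
$$f(\tilde c)\big[(c-m(\gamma,c))-(\tilde c-m(\gamma,\tilde c))\big].$$
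So the integrand is maximized pointwise at $\tilde c=c$.

(b) The set $Z=\{q\in Q:O(q)=w(q)\}$ is compact. If it is empty, subtract a small constant from $w$. Otherwise, for a probability measure $\mu$ on $Z$ and a finitely supported probability measure $\rho$ on $Q$, put
$$P_\mu(x)=\int_{-\infty}^xm(\gamma,c),\qquad \Lambda(\mu,\rho)=\int(V-w-P_\mu)\,d(\rho-\nu).$$
The first integrand vanishes outside $[\min Q,\max Q]$.

Suppose some $\mu$ had $\Lambda(\mu,\rho)\le0$ for all $\rho$. Then $V-w-P_\mu$ would nowhere exceed its $\nu$-mean. It would equal that mean $\nu$-a.e., and hence on $D$ by upper semi-continuity. Adding the mean to $P_\mu$ would give a certificate. So $\sup_\rho\Lambda(\mu,\rho)>0$ for every $\mu$.

The function $\Lambda$ is affine in each argument and weakly continuous in $\mu$. Both arguments range over convex sets, and the set of $\mu$ is compact. Under these conditions the minimax theorem (Fan, 1953) gives $\min_\mu\sup_\rho\Lambda=\sup_\rho\min_\mu\Lambda$. Hence there are $\rho$ and $\eta>0$ with $\Lambda(\delta_\ell,\rho)\ge\eta$ for all $\ell\in Z$.

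Let $G=F\circ c$, let $R$ be the distribution function of $\rho$, and define
$$c_\varepsilon=F^{-1}\big((1-\varepsilon)G+\varepsilon R\big),\qquad k(x)=\int_{-\infty}^x\frac{R-G}{f(c)}.$$
Let $\ell$ maximize $k$ over $Z$. Since $F^{-1}$ is continuously differentiable,
$$w_\varepsilon(x):=w(x)-\int_{-\infty}^x(c_\varepsilon-c)+\varepsilon\big(k(\ell)+\eta/2\big)=w(x)+\varepsilon\big(k(\ell)-k(x)+\eta/2\big)+o(\varepsilon)$$
uniformly in $x$. This function belongs to $\mathcal W$ and has law $(1-\varepsilon)\nu+\varepsilon\rho$.

For small $\varepsilon$ we have $w_\varepsilon>w\ge O$ at the actions where $k<k(\ell)+\eta/4$. The remaining actions form a compact set disjoint from $Z$, on which $w-O$ is bounded away from zero. So $w_\varepsilon>O$ on $Q$ for small $\varepsilon$.

Two uses of (A4) give $\int k\,d(\nu-\delta_\ell)=\int P_{\delta_\ell}\,d(\nu-\rho)$. Therefore
$$\Pi(w_\varepsilon)-\Pi(w)=\varepsilon\big[\Lambda(\delta_\ell,\rho)-\eta/2\big]+o(\varepsilon),$$
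which is positive for small $\varepsilon$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

**Preliminaries.** Projection onto $\Theta$ is nonexpansive. Summing (A1) over principals therefore shows that $\Phi_D$ is a contraction of modulus $nL/(1+nL)$, for any ceilings and any measurable $\sigma$. It has a unique fixed point.

**Lemma B.1.** *Under the hypothesis of Lemma A.2 on $m$, a profile with envelope $w$ is an equilibrium if and only if, for each $i$, $w$ has a certificate $(\mu_i,P_i)$ for $(V_i,O_i)$.*

*Proof.* Any schedule of principal $i$ produces a feasible envelope $\tilde w$ and gives her $\Pi(\tilde w)$. Lemma A.2(a) thus proves sufficiency.

For necessity, note that on $D$ the upper semi-continuous functions $t_j$ have the continuous sum $w-S_0$. So each of them is continuous on $D$. If principal $i$ has no certificate, take $\tilde w$ from Lemma A.2(b). The restriction of $O_i$ to its range $\tilde D$ is continuous, because $\tilde D\setminus D$ is finite. The schedule $(\tilde w-O_i)\mathbf 1_{\tilde D}$ is then nonnegative and upper semi-continuous. It produces the envelope $\tilde w$, so it is a profitable deviation. ∎

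**Necessity.** Fix an equilibrium with range $D$ and certificates $(\mu_i,P_i)$. On $D$ we have $P_i=S_i-t_i$ and $w+\sum_iP_i=S$. On $\operatorname{supp}\mu_i$ we have $O_i=w\ge W$, so $t_i=0$ and $W=w$ there.

The cutoff is constant on each gap. Hence $P_i$ is convex on bounded gaps, nondecreasing to the left of $d_0$, and nonincreasing to the right of $d_1$. It follows that
$$w+\sum_{i\in J}P_i\le\Big(w+\sum_{i\in J}P_i\Big)^D\qquad\text{for every }J\subseteq N.\tag{B1}$$
In particular $S_0\le W\le w=W^D$ and $S_0+S_i\le V_i\le w+P_i\le V_i^D$. So the payments of every equilibrium satisfy (2.5).

**Lemma B.2.** *Let $E$ be closed with $E(D)\subseteq E\subseteq D$. The equilibrium cutoff is the fixed point of $\Phi_D$ with ceilings $B_i=S_i-t_i\mathbf 1_E$. On $D$, the associated ironed payoffs are $S_i-t_i$.*

*Proof.* Let $\ell\in\operatorname{supp}\mu_i\setminus D$. Since $W(\ell)=w(\ell)$, (A5) gives $S_j(\ell)-t_j(\ell)\le P_j(\ell)$ for every $j$. Summing over $j$ and using (B1),
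$$S(\ell)\le w(\ell)+\sum_jP_j(\ell)\le S^D(\ell).\tag{B2}$$
So any gap charged by $\mu_i$ has its endpoints in $E$.

Move the mass of $\mu_i$ in each unbounded gap to that gap's endpoint. Split the mass in each bounded gap between its endpoints, preserving the mean. Call the result $\bar\mu_i$. Its distribution function $\bar\gamma_i$ equals $\gamma_i$ a.e. on $D$, and on each bounded gap it equals the average of $\gamma_i$ over that gap.

Let $\bar P_i$ be the linear interpolation of $P_i|_D$ on $[d_0,d_1]$. Since $m$ is affine in $\gamma$ and $c$ is constant on gaps, $\bar P_i'=m(\bar\gamma_i,c)$ a.e. Also $\bar P_i\le B_i$ on $D$, with equality on $E\cup(D\cap\operatorname{supp}\mu_i)$, a closed set that carries $\bar\mu_i$. The ceiling $B_i$ is lower semi-continuous. By Lemma A.1, $(\bar\mu_i,\bar P_i)$ is its ironed pair.

Finally, $w+\sum_i\bar P_i=S^D$ on $[d_0,d_1]$. Hence $S^D$ is Lipschitz and $c-\sum_iM_{B_i}[c]=\sigma$ a.e. This gives $c=\Phi_D(c)$. ∎

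Taking $E=E(D)$ proves Theorem 2(i).

Under Assumption 2, let $\ell\in Q\setminus D$ be uniquely efficient for $\theta$. Then
$$S^D(\ell)+\theta\ell\le\max_{q\in D}\{S(q)+\theta q\}<S(\ell)+\theta\ell.$$
So $E(D)$ is empty. This proves Theorem 1(ii) and the necessity part of Theorem 1(iii).

For Theorem 2(ii), let $S$ be strictly concave and take $E=\{d_0,d_1\}$. By Lemma B.2, if $d_0<d_1$, the outcome is the candidate whose floors are the equilibrium payments at $d_0$ and $d_1$. We have $a<c<b$ on $(d_0,d_1)$ because both points belong to the range. By (B2), $\mu_i$ charges no bounded gap, so $\alpha_i=\mu_i((-\infty,d_0])$.

If $\alpha_i>0$, let $\ell_i$ be the largest action $\ell\le d_0$ with $O_i(\ell)=w(\ell)$. Otherwise let $\ell_i=d_0$. Then $\gamma_i=\alpha_i$ on $[\ell_i,d_0]$, so for $q<d_0$,
$$P_i(q)\le P_i(d_0)-\frac{\alpha_i}{f(a)}\min\{d_0-q,\,d_0-\ell_i\}.\tag{B3}$$
Since $P_i(d_0)+w(q)=V_i^D(q)$, (A5) yields (2.6). Deleting the payments at actions below $d_0$ other than $\ell_1,\dots,\ell_n$ only lowers $W$ and the $V_i$, so (2.6) survives. The upper end is symmetric. When $D=\{d\}$, the same argument applies with the weights $\mu_i((-\infty,d])$ and $\mu_i((d,\infty))$.

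**Sufficiency.** For $y\in\Theta$ and $\Gamma\in[0,n]$, put
$$\Psi(y,\Gamma)=y-n\,m(\Gamma/n,y).$$
This function is continuous, strictly increasing in $y$, and decreasing in $\Gamma$. With $\Gamma=\sum_i\gamma_i$, equation (2.2) reads $\Psi(c,\Gamma)=\sigma$.

**Lemma B.3.** *Let $S$ be strictly concave, and let $c$ be the fixed point of $\Phi_D$ for some ceilings, with ironed pairs $(\mu_i,P_i)$. Suppose $a<c<b$ a.e. on $(d_0,d_1)$, which is automatic under Assumption 2. Extend each $P_i$ continuously by constants outside $[d_0,d_1]$. Then $w=S^D-\sum_iP_i$ belongs to $\mathcal W$, has range $D$, and has a cutoff that extends $c$. Each $P_i$ is affine on gaps, (2.1) holds a.e., and (2.2) holds on $\mathbb R$.*

*Proof.* The case $d_0=d_1$ is immediate. Otherwise $S^D$ is continuous and concave on $[d_0,d_1]$. By strict concavity of $S$, $\sigma(x)<\sigma(x')$ whenever $d_0<x<d<x'<d_1$ with $d\in D$.

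Under Assumption 2, $d_0$ is uniquely efficient for some $\theta_0\ge a$. Then $S^D(x)+\theta_0x<S(d_0)+\theta_0d_0$ on $(d_0,d_1]$, so $\sigma>a$ on $(d_0,d_1)$. Similarly $\sigma<b$. The function $Ly+m(\gamma,y)$ is nondecreasing in $y$, and $m(\gamma,a)\ge0\ge m(\gamma,b)$, so it takes values in $[La,Lb]$. The argument of the projection in (2.4) therefore lies in $(a,b)$.

Whenever $a<c<b$ a.e., the projection is inactive, so $\Psi(c,\Gamma)=\sigma$ a.e. Both $\Gamma$ and $\sigma$ are nondecreasing on $(d_0,d_1)$ and constant on gaps. Hence $c$ has a nondecreasing right-continuous version that is constant on gaps and strictly increases across every point of $D\cap(d_0,d_1)$.

Extend $c$ by $a$ below $d_0$ and by $b$ from $d_1$ on. Then $F\circ c$ is a distribution function with support $D$. Equations (2.1) and (2.2) extend because $m(0,a)=m(1,b)=0$, and (2.2) holds everywhere by right-continuity. Finally, $w$ is locally absolutely continuous with $w'=-\sigma-\sum_iP_i'=-c$. ∎

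Put $t_i=S_i-P_i\ge0$ on $D$. Lemma B.3 gives $w=W^D$ and $w+P_i=V_i^D$, which completes Theorem 1(i).

Suppose $D$ is stable, and extend the payments by zero. They are upper semi-continuous. The first inequality in (2.5) makes $w$ their envelope. The second gives $V_i\le P_i+w$ outside $D$, and equality holds on $D$. On $\operatorname{supp}\mu_i$ we have $t_i=0$, so $O_i=w$. Thus $(\mu_i,P_i)$ is a certificate, and Lemma B.1 completes the proof of Theorem 1.

For Theorem 2(ii), use the anchoring payments outside $[d_0,d_1]$ and zero payments in bounded gaps. These schedules are upper semi-continuous and have envelope $w$. Move the atoms of $\mu_i$ at $d_0$ and $d_1$ to principal $i$'s lower and upper anchors. This leaves $\gamma_i$ unchanged on $[d_0,d_1)$. The new measure is carried by $\{O_i=w\}$, by (2.3) and (2.6).

Extend $P_i$ outside $[d_0,d_1]$ by (2.1), using the new $\gamma_i$. Then (B3) and its upper counterpart hold with equality. So (2.5) and (2.6) give $V_i\le P_i+w$ on $Q$, and we again have certificates. For $D=\{d\}$, put masses $\alpha_i$ and $1-\alpha_i$ on the two anchors, set $P_i(d)=S_i(d)-t_i(d)$, and argue in the same way. ∎

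**Proof of Proposition 1.** (a) Suppose $D\ne Q$. Then some $d\in D$ is interior to $Q$ and is an endpoint of a gap. By symmetry, assume the gap lies to the left of $d$. Let $d$ be uniquely efficient for $\theta_d$. Richness at $\min Q$ gives $\theta_d>a$. Whether the gap is bounded or not, it follows that $\sigma(d-)<\theta_d\le\sigma(d)$.

Since $\Psi(c,\Gamma)=\sigma$ and $\Gamma$ is nondecreasing, $c(d-)<c(d)$. So $d$ is optimal for two different types. Both must satisfy $W'(d)+\theta=0$, a contradiction.

(b) Suppose instead that there are unstable closed sets $D_k\supseteq Q\setminus(q^*-1/k,q^*+1/k)$. For large $k$ they contain both endpoints of $Q$, and $\sigma^k\to\sigma=-S'$ a.e. on $Q$. Along a subsequence, the measures $\mu_i^k$ converge weakly to some $\mu_i$. The functions $P_i^k$ are uniformly bounded and uniformly Lipschitz, so we may also assume that they converge uniformly to some $P_i$.

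Then $\gamma_i^k\to\gamma_i$ a.e., so $c^k$ converges a.e. to the solution $c$ of $\Psi(c,\Gamma)=\sigma$. In the limit,
$$P_i'=m(\gamma_i,c),\qquad P_i\le S_i\text{ on }Q,\qquad \int(S_i-P_i)\,d\mu_i=0.$$
By uniqueness, the limit is the candidate for $Q$.

Hence there is $\eta>0$ such that, for large $k$ in the subsequence, two principals pay at least $\eta$ at the endpoints of every bounded gap of $D_k$. At those endpoints $T-t_i\ge\eta$ for every $i$. The interpolation errors of $S_0$ and $S_0+S_i$ tend to zero by uniform continuity. So (2.5) holds for large $k$, a contradiction. ∎

**Proof of Proposition 2.** (a) After reflecting types and actions if necessary, $h=(1-F)/f$ satisfies $h(\theta_1)<h(\theta_2)$ for some $a<\theta_1<\theta_2<b$. For a large integer $k$, the function $\psi(\theta)=\theta-kh(\theta)$ satisfies $\psi(\theta_2)<\psi(\theta_1)<\psi(b)$. So $\psi(\theta_3)=\psi(\theta_1)$ for some $\theta_3\in(\theta_2,b)$.

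Let $S_i(q)=s_iq$. Give $k$ principals the stake $s>\max h$. Give $r$ further principals the stake $-e$, where $e=kh(\theta_1)/r$ and $r$ is large enough that $e\le F/f$ at $\theta_1$ and $\theta_3$. Let $s_0=-\psi(\theta_1)-ks$. Then $S(q)=-\theta_1q$, so Assumption 2 holds.

For $y\in\{\theta_1,\theta_3\}$, let each principal in the first group offer $(s-h(y))q$, and let the others offer nothing. The cutoff between the two actions is $y$. The first group has certificates with $\mu_i=\delta_0$, since $m(1,y)=h(y)$. The others have certificates with $\mu_i(\{0\})=F(y)-ef(y)\in[0,1]$, which gives the slope $-e$. Both profiles are equilibria by Lemma B.1.

(b) Let $\Theta=[0,1]$ and $Q=\{-1,0,1\}$. Listing values in that order, take
$$S_0=(0,-1,-3),\qquad S_1=(-2,0,2),\qquad S_2=(-2,0,-1).$$
Then $S=(-4,-1,-2)$ is strictly concave. For $\tau\in[1/3,1)$, let
$$t_1=\big(0,\,1-\tau,\,(5-\tau)/2\big),\qquad t_2=(0,\tau,0).$$
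On $Q$ we have $W=w=(0,0,-(1+\tau)/2)$. The range is $\{0,1\}$ and the cutoff between these actions is $(1+\tau)/2$.

Let $\alpha=(3\tau-1)/2$, $\mu_1=\delta_{-1}$ and $\mu_2=\alpha\delta_{-1}+(1-\alpha)\delta_1$. Define $P_i$ by (2.1) and $P_i(0)=S_i(0)-t_i(0)$. Direct computation gives $P_i(1)=S_i(1)-t_i(1)$, together with
$$P_1(-1)=\tau-2\ge S_1(-1),\qquad P_2(-1)=-\tau-\alpha\ge S_2(-1).$$
Also $t_i=0$ on $\operatorname{supp}\mu_i$. So these are certificates, and each $\tau$ gives an equilibrium. ∎

## APPENDIX C: PROOFS FOR APPLICATIONS

**Proof of Proposition 3.** (a) Let $\chi_i(\theta)$ be the projection of $F(\theta)+s_if(\theta)$ onto $[0,1]$. For $p\in(0,1]$, we have $\chi_i(\theta)\ge p$ if and only if $s_i\ge m(p,\theta)$. So $\chi_i$ is nondecreasing. Also $m(\chi_i(\theta),\theta)=s_i-\beta_i(\theta)$, and $\beta_i$ is nondecreasing.

The function $\theta+\sum_i(\beta_i(\theta)-s_i)$ is continuous and strictly increasing. It is at most $a$ at $a$ and at least $b$ at $b$. Since $\sigma$ takes values in $\Theta$, the stated equation defines a nondecreasing, right-continuous $c$ on $[d_0,d_1)$ that is constant on gaps.

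Let $\mu_i$ be the probability measure on $D$ with $\gamma_i=\chi_i\circ c$ on $[d_0,d_1)$. Let $P_i=S_i-t_i$, with $t_i$ given by (3.2). Then (2.1) and (2.2) hold, and $t_i\ge0$. If $s_i>0$ and $t_i(q)>0$, then $\gamma_i=1$ somewhere to the left of $q$. If $s_i<0$ and $t_i(q)>0$, then $\gamma_i=0$ somewhere to the right of $q$. In both cases $q\notin\operatorname{supp}\mu_i$.

So (2.3) holds and we have found the candidate. Its cutoff is that of (3.1), and Theorem 1 applies. In bounded gaps the linear term $S_i$ cancels from the second inequality of (2.5), which then implies the first.

(b) If two principals reward some action, by continuity they reward an interior one, and Proposition 1(b) applies. Suppose no action is rewarded by two principals.

The full-range cutoff extends to a continuous increasing map from $Q$ onto an interval $Y=[y_0,y_1]$. Each set $A_i=\{\theta\in Y:\beta_i(\theta)\ne0\}$ is a relatively open, possibly empty, subinterval of $Y$. It is an upper interval if $s_i>0$ and a lower interval if $s_i<0$. If two of these sets met, they would meet at the cutoff of an interior action, and both principals would reward that action. So they are disjoint.

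Now take any $D\ne Q$. Its cutoffs on $[d_0,d_1)$ lie in $Y$, because the slopes of $S_0^D$ there lie between the extreme slopes of $S_0$.

Suppose $D$ has a bounded gap, with cutoff $y$. By (3.2), a principal with $y\notin A_i$ pays nothing at either endpoint. So $T-t_i$ vanishes at both endpoints for some $i$. Since $S_0$ is strictly concave, (2.5) fails.

Suppose $d_0>\min Q$. Only a principal $j$ with $s_j<0$ and $A_j\ne\emptyset$ can pay at $d_0$, and there is at most one such principal.

- If there is one, then $T(d_0)=t_j(d_0)$ and $-S_0'(\min Q)=y_0+\beta_j(y_0)\ge a+s_j$. So $S_0(q)+(a+s_j)q$ is strictly decreasing, and principal $j$'s inequality in (2.5) fails at $\min Q$.
- If there is none, then $T(d_0)=0$ and $-S_0'(\min Q)\ge a$. So the agent's inequality fails at $\min Q$.

The case $d_1<\max Q$ is symmetric. Hence only $Q$ is stable. ∎

**Proof of Proposition 4.** Consider schedules $t_i=\max\{u_i-\pi_i\circ\kappa,0\}$ with $\pi_i$ continuous, and put $\pi_J=\sum_{j\in J}\pi_j$. Define $W(q)$, $O_i(q)$ and $V_i(q)$ as the maxima, over $\{\kappa=q\}$, of $u_0+T$, $u_0+T-t_i$ and $u_0+T-t_i+u_i$. These are the continuous functions
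$$W=\max_J(v_J-\pi_J),\qquad O_i=\max_{J\not\ni i}(v_J-\pi_J),\qquad V_i=\pi_i+\max_{J\ni i}(v_J-\pi_J).\tag{C1}$$

Any deviation by principal $i$ produces a feasible envelope $\tilde w$ and gives her at most $\Pi(\tilde w)$. Conversely, given a feasible $\tilde w>O_i$, she can offer $\max\{u_i-(V_i-\tilde w)\circ\kappa,0\}$. The agent's best value at index $q$ is then $\tilde w(q)$. Every allocation that attains this value carries a positive payment from her, and so leaves her $V_i(q)-\tilde w(q)$. She thus obtains $\Pi(\tilde w)$ however ties are broken.

*Existence.* Take $\pi_i=P_i\le B_i$ from the fixed point, and $w$ from Lemma B.3. By (3.3), $J=N$ attains the first maximum in (C1). Hence $W=w$ and $V_i=P_i+w$ on $Q$. Where $P_i=B_i$, the coalition $N\setminus\{i\}$ also attains that maximum, so $O_i=w$. Thus $(\mu_i,P_i)$ is a certificate.

An allocation $\xi$ that is efficient given its index $q$ satisfies $u_i(\xi)\ge B_i(q)\ge\pi_i(q)$. It therefore gives principal $i$ exactly $\pi_i(q)$, and it attains $W(q)$. Let the agent use a measurable selection of such allocations on the equilibrium path, and any measurable best response elsewhere. Each principal earns $\Pi(w)$, which is optimal by Lemma A.2(a).

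*Uniqueness.* Consider a conditionally truthful equilibrium. At almost every type's choice $\xi$, with index $q$,
$$W(q)=u_0(\xi)+\sum_iu_i(\xi)-\pi_N(q)\le v_N(q)-\pi_N(q)\le W(q).$$
So $\xi$ is efficient given $q$. By continuity and full range, $w=W=v_N-\pi_N$ on $Q$. Then (C1) gives $\pi_i\le B_i$ and $V_i=\pi_i+w$, and principal $i$ earns $\Pi(w)$. By Lemma A.2(b) she has a certificate $(\mu_i,P_i)$, and (A5) gives $P_i=\pi_i$ on $Q$.

At a point where $O_i=w$, (C1) gives $v_N-v_{N\setminus J}=\pi_J$ for some $J\ni i$. Together with (3.3) and $\pi_j\le B_j$, this forces $\pi_i=B_i$. So $(\mu_i,P_i)$ is the ironed pair for $B_i$. The function $w+\sum_iP_i$ equals $v_N$ on $Q$ and is affine on the gaps of $Q$, so (2.2) holds. Hence $c$ is the fixed point of $\Phi_Q$, and the $\pi_i$ are determined. ∎

**Divisible awards.** Let $Q=[0,\bar q]$, $X=\{\xi\in\mathbb R^n_+:\sum_i\xi_i\le\bar q\}$, $\kappa(\xi)=\sum_i\xi_i$ and $u_0=-C\circ\kappa$. Let $u_j$ be a continuous, nondecreasing, concave function of $\xi_j$. Lagrangian duality gives
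$$v_J(q)+C(q)=\inf_{p\ge0}\phi(J,p),\qquad \phi(J,p)=pq+\sum_{j\in J}\max_{0\le x\le\bar q}\{u_j(x)-px\}.$$
Each summand is nonincreasing in $p$. Hence, for $p\le p'$,
$$\phi(J\cap K,p)+\phi(J\cup K,p')\le\phi(J,p)+\phi(K,p'),$$
and the symmetric inequality holds for $p\ge p'$. Taking infima shows that $v_J(q)$ is submodular in $J$. Removing the members of $J$ from $N$ one at a time then gives (3.3). ∎
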